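# A Dichotomy for the Posterior in Cyclic-Shift Feedback Coding, with Schalkwijk–Kailath-Type Schemes for Cauchy Phase Noise and Noncoherent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schalkwijk–Kailath decoder describes its posterior by two numbers, whereas the decoder of the Li–El Gamal cyclic-shift scheme keeps a table that grows with the block length. This paper determines when the growth can be avoided. Consider any memoryless channel and input distribution with finite mutual information, and a uniform message point. Either two real parameters describe the posterior of the cyclic-shift scheme at all times, or every locally Lipschitz description needs at least $n$ parameters after $n$ channel uses. The first case occurs exactly when the one-use posteriors are Poisson kernels of a common order. For Cauchy phase noise, this gives a capacity-achieving code whose decoder stores one complex number and which meets the dependence-testing bound at every block length, for four or more messages. A matrix version works on the single-antenna Rayleigh block-fading channel with no fading knowledge at either terminal, and attains the optimal pre-log.

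## I. Introduction

Feedback leaves the capacity of a memoryless channel unchanged [1], but it can make good codes very simple. The standard example is the Schalkwijk–Kailath scheme for the Gaussian channel [2], in which the receiver tracks only a mean and a variance. Horstein's scheme for the binary symmetric channel [3] follows the same principle, yet its posterior gains a new breakpoint with each transmission. Shayevitz and Feder [4] identified the common principle as posterior matching and found further closed-form instances, for example for exponential noise. Mesa, Ma, Gorantla and Coleman [5] extended it to higher dimensions.

Li and El Gamal [6] placed the messages on a circle and rotated the circle at random before each transmission. This reduces the error analysis to a scalar Markov chain. Shayevitz and Feder [7] later used the same device for general alphabets. For a discrete memoryless channel (DMC), the decoder in [6] stores $O(n)$ numbers and performs $O(n\log n)$ operations. Its error exponent bound contains a constant $\Psi$, which accounts for the period in which the message interval is no longer small. In the example computed there, the bound is close to the dependence-testing (DT) exponent [8].

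In this paper we ask for which channels the cyclic-shift scheme has, like the Schalkwijk–Kailath scheme, a posterior with a bounded number of parameters. We assume finite mutual information and a uniform message point, and obtain three results.

(i) The posterior has two parameters at all times if the one-use posteriors are Poisson kernels of a common order. For every other channel, a locally Lipschitz parametrization needs at least $n$ parameters at time $n$. No smoothness or positivity of the channel is assumed, and the bound is attained by every DMC with $I(X;Y)>0$.

(ii) For Poisson kernels of order one and at least four messages, the resulting code meets the DT bound at every block length. Its error exponent is exactly the expression of [6] with $\Psi$ removed. The same decoder works on any other channel, at an explicit loss in rate.

(iii) Replacing the circle by complex projective space gives a feedback scheme for single-antenna noncoherent Rayleigh block fading. It achieves the mutual information between an isotropic input and the direction of the output.

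Several ingredients are classical. The invariance of Poisson kernels under Möbius maps is used in statistics by McCullagh [9]. Its projective counterpart is the angular central Gaussian family [10], and the associated random matrix products go back to Furstenberg [11]. The special role of Möbius maps is suggested by Lie's classification of finite-dimensional group actions on the circle and its topological extensions [12], [13]. Lie algebras are also a standard tool for deciding whether a filter is finite dimensional [14]. The classification theorems concern groups of homeomorphisms, whereas our update maps need not be invertible and we need a parameter count at each fixed $n$. We therefore argue directly. The Schalkwijk–Kailath-type schemes for fading that we know of, such as [15], rely on channel state information.

Section II describes the scheme. Section III proves the dichotomy, and Section IV analyzes the error probability. Section V treats fading and Section VI discusses complexity. The lemmas are proved in the appendices.

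**Remark 1:** Information is measured in nats. We write $\mathbb T=\mathbb R/\mathbb Z$, $\mathbb D$ for the open unit disc, $e(w)=\exp(2\pi\sqrt{-1}\,w)$, and $[a:b]=\{a,\dots,b\}$. The distance from $w$ to the nearest integer is $|w|_{\mathbb T}$. Functions on $\mathbb T$ are extended periodically, and $\tau_ug=g(\cdot+u)$. Linear relations between functions are understood almost everywhere (a.e.).

## II. The Cyclic-Shift Scheme and Its Möbius Form

Fix a memoryless channel with noiseless feedback and a measurable input map $x:\mathbb T\to\mathcal X$, such as $F_X^{-1}$. Let $W$ be uniform on $\mathbb T$, and let $Y$ be the response to $X=x(W)$. We assume throughout that $I(X;Y)<\infty$. Since $I(W;Y)=I(X;Y)$, the variable $W$ has a conditional density $f_y$ given $Y=y$. Put
$$h_y(w)=\int_0^w f_y(t)\,dt,\qquad w\in\mathbb R .$$

Message $m\in[1:M]$ is represented by a point $\Theta$ drawn uniformly from $[(m-1)/M,\,m/M)$. The message is uniform, so $\Theta$ is uniform on $[0,1)$. The shifts $U_1,U_2,\dots$ are independent, uniform and known to both terminals. Starting from $F_0(\theta)=\theta$, the scheme is
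$$W_i=F_{i-1}(\Theta)+U_i \bmod 1,\qquad X_i=x(W_i),\tag{1}$$
$$F_i(\theta)=h_{Y_i}\big(F_{i-1}(\theta)+U_i\big)-h_{Y_i}(U_i).\tag{2}$$

We use three properties of this recursion.

1) By induction and Bayes' rule, $F_i$ is the posterior cdf of $\Theta$ given $(Y^i,U^i)$, and $W_i$ is uniform given $(Y^{i-1},U^i)$. Hence $Y^n$ is i.i.d. and independent of $U^n$.

2) Since each $U_i$ is fresh, the pairs $(W_i,Y_i)$ are i.i.d. and independent of $\Theta$. This remains true if (2) is run with densities other than $f_y$.

3) The message intervals of [6] have endpoints $F_i((m-1)/M)$ and $F_i(m/M)$. We transmit from a uniform point of the interval, in place of the maximal information gain rule. The pseudo posterior of [6] is then the true posterior.

**Definition 1.** For $a\in\mathbb D$, let
$$P_a(w)=\frac{1-|a|^2}{|e(w)-a|^2}.$$
For an integer $k\ge1$, the density $w\mapsto P_a(kw)$ is a *Poisson kernel of order $k$*. The channel, together with its input map, is *Möbius of order $k$* if $f_y(w)=P_{\alpha(y)}(kw)$ for almost every $y$ and some function $\alpha$.

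A nonconstant density is a Poisson kernel of at most one order. Let $b_a(z)=(z-a)/(1-\bar az)$. Since $|b_a'(e(w))|=P_a(w)$, a density with primitive $h$ equals $P_a(k\,\cdot)$ if and only if
$$e(kh(w))=b_a(e(kw))/b_a(1).\tag{3}$$
The maps $b_a/b_a(1)$ form the group of automorphisms of the disc that fix $1$.

Suppose the channel is Möbius of order $k$ and $F_{i-1}$ has density $P_{a_{i-1}}(k\,\cdot)$. By (2) and (3), $e(kF_i(\theta))$ is an automorphism that fixes $1$, evaluated at $e(k\theta)$. Its zero is
$$a_i=\frac{a_{i-1}+\xi_i}{1+\bar a_{i-1}\xi_i},\qquad \xi_i=e(-kU_i)\,b_{a_{i-1}}(1)\,\alpha(Y_i).\tag{4}$$
Thus, with $a_0=0$, the posterior density at time $n$ is $P_{a_n}(k\theta)$.

## III. Dimension of the Posterior

Some regularity is needed to count parameters, since otherwise their digits could be interleaved into one real number. We use a weak requirement.

**Definition 2.** A *$d$-parameter family* is a collection of probability measures on $\mathbb T$, indexed by a subset of $\mathbb R^d$, such that each Fourier coefficient is a locally Lipschitz function of the index. Let $d_n$ be the least $d$ for which some $d$-parameter family contains the posterior at time $n$ with probability one. If there is no such family, $d_n=\infty$.

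The family may depend on $n$, and its parameters need not be computable recursively. Our main result is the following.

**Theorem 1.** *Let $I(X;Y)<\infty$. If the channel is Möbius of some order, then $d_n\le2$ for all $n$. Otherwise,*
$$d_n\ge n\qquad\text{for all } n.$$
*For a DMC with $I(X;Y)>0$, we have $d_n=n$.*

For additive noise on the circle, the conclusion does not depend on the shifts.

**Corollary 1.** *Let $X=W$ and $Y=X+N \bmod 1$, where $N$ has density $f_N$ and $I(X;Y)<\infty$. Whether the shifts are uniform or all zero, $d_n$ is bounded if and only if $f_N$ is a Poisson kernel of some order. If $f_N$ is positive a.e. and is not such a kernel, then every family with fewer than $n$ parameters contains the posterior at time $n$ with probability zero.*

A Poisson kernel of order one is a Cauchy law reduced modulo one, or the uniform law. So on the circle it is Cauchy noise that admits a finite-dimensional posterior. Wrapped Gaussian and von Mises noise do not.

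### A. Proof of Theorem 1

The Möbius case follows from (4). For the lower bound, we fix the outputs and differentiate the posterior with respect to the $n$ shifts. A linear dependence among the derivatives forces the translates of a certain function into a finite-dimensional space, which makes that function a trigonometric polynomial. A comparison of degrees then leaves only the Poisson kernels.

Fix $y^n$, and write $f_i$ and $h_i$ for $f_{y_i}$ and $h_{y_i}$. The substitution $u_1=U_1$, $u_{i+1}=U_{i+1}-h_i(U_i)$ preserves the uniform law on $\mathbb T^n$. The points $w_i=F_{i-1}(\theta)+U_i$ then satisfy
$$w_1=\theta+u_1,\qquad w_{i+1}=h_i(w_i)+u_{i+1}.$$
The posterior $\mu_u$ is the Stieltjes measure of $\theta\mapsto h_n(w_n)$. Define
$$J_k=\prod_{i=k}^n f_i(w_i)\quad\text{for } k\in[1:n],\qquad J_{n+1}=1 .$$
We call $u$ *regular* if $J_1,\dots,J_{n+1}$ are linearly independent functions of $\theta$.

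**Lemma 1 (rank).** *For any family with fewer than $n$ parameters, the regular $u$ for which $\mu_u$ belongs to the family form a null set.*

The proof is in Appendix A. To find regular points we use a version of a classical fact about Levi-Civita's functional equation, proved in Appendix B.

**Lemma 2 (translates).** *Let $g$ be a measurable function on $\mathbb T$, and let $\mathcal E$ be a finite-dimensional space of measurable functions. If $\tau_ug\in\mathcal E$ for a set of $u$ of positive measure, then $g$ is a.e. equal to a trigonometric polynomial.*

Consider a density $f$ with primitive $h$. The map $h$ carries the measure $f(w)\,dw$ to Lebesgue measure. It is one-to-one outside its intervals of constancy, and these have no mass. Hence there is a measurable $g$ such that $g(h(w))=f(w)$ for a.e. $w$ with $f(w)>0$. It satisfies
$$\int_0^1\frac{dt}{g(t)}=\mathrm{Leb}\{f>0\}\le1.\tag{5}$$
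In particular, if $g$ is a trigonometric polynomial, it has no zeros.

We call $f$ *tame* if $f>0$ a.e. and $g$ is a trigonometric polynomial. In that case $h^{-1}(t)=\int_0^t 1/g$. So $h$ is a smooth diffeomorphism, and we take $f=g\circ h$ everywhere.

**Lemma 3 (densities that are not tame).** *If none of $f_1,\dots,f_n$ is tame, the regular $u$ have positive measure. If in addition each $f_i$ is positive a.e., then almost every $u$ is regular.*

**Lemma 4 (tame densities).** *Suppose $f_1,\dots,f_n$ are tame and nonconstant, and no two consecutive ones are Poisson kernels of the same order. Then almost every $u$ is regular.*

These are proved in Appendices C and D.

Now suppose the channel is not Möbius. The tame densities form a $\sigma$-compact subset of $L^1$, as do the Poisson kernels of each order, so the events below are measurable. One of three cases holds.

1) With positive probability, $f_Y$ is not tame. Take all $n$ outputs of this kind and apply Lemma 3.

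2) With positive probability, $f_Y$ is tame and is not a Poisson kernel of any order. Take all $n$ outputs of this kind and apply Lemma 4.

3) Almost surely $f_Y$ is a Poisson kernel, and nonconstant kernels of two different orders each occur with positive probability. Poisson kernels are tame, because by (3) the density $1/g$ of $h^{-1}$ is again a Poisson kernel. Let the outputs alternate between the two orders and apply Lemma 4.

In each case there is a set of $y^n$ of positive probability for which the regular $u$ have positive measure. Suppose a family with fewer than $n$ parameters contained the posterior almost surely. Since $Y^n$ and $U^n$ are independent, it would contain $\mu_u$ for one such $y^n$ and almost every $u$. This contradicts Lemma 1, so $d_n\ge n$.

For a DMC, each $f_y$ takes finitely many values. If $I(X;Y)>0$, some $f_y$ is nonconstant, so the channel is not Möbius. For each of the finitely many $y^n$, the cdf $F_n$ is Lipschitz in the shifts. Finitely many disjoint cubes in $\mathbb R^n$ therefore parametrize all posteriors, and $d_n=n$. ∎

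### B. Proof of Corollary 1

Here $f_y(w)=f_N(y-w)$, and (2) becomes
$$F_i(\theta)=\int_0^{F_{i-1}(\theta)}f_N(Y_i-U_i-t)\,dt .$$
The variables $U_i-Y_i$ are i.i.d. uniform for either choice of shifts. So in both cases the posterior has the law of $\mu_u$, with $u$ uniform and $f_i(w)=f_N(-w)$ for all $i$. The first claim follows from Theorem 1. Under the hypothesis of the second, almost every $u$ is regular by Lemma 3 or Lemma 4, and Lemma 1 applies. ∎

## IV. Analysis of the Probability of Error

The recursion (4) can be run on any channel. Choose a measurable function $\alpha:\mathcal Y\to\mathbb D$ and use $P_{\alpha(y)}$ in place of $f_y$ in (1) and (2). Both terminals compute (4) with $k=1$, and the encoder sends $x(W_i)$, where
$$e(W_i)=e(U_i)\,b_{a_{i-1}}(e(\Theta))/b_{a_{i-1}}(1).\tag{6}$$
The decoder sets $\hat\Theta=(\arg a_n)/2\pi$, guessing uniformly if $a_n=0$. It declares the message whose interval contains $\hat\Theta$. Let
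$$L_n=\sum_{i=1}^n\ln P_{\alpha(Y_i)}(W_i).$$
By property 2) of Section II, this is a sum of i.i.d. terms. As in [6], let $\phi(\rho)=\mathbb E[f_Y(W)^{-\rho}]$.

**Theorem 2.** *For every channel, every $\alpha$, every $n$ and every $M\ge4$, all messages have the same error probability, and*
$$P_e^{(n)}\le\mathbb E\min\Big\{1,\ \frac M4\,e^{-L_n}\Big\}.\tag{7}$$
*In particular, the scheme achieves every positive rate below $I(X;Y)-\mathbb E\,D(f_Y\|P_{\alpha(Y)})$.*

*If the channel is Möbius of order one with this $\alpha$, and $M=\lceil e^{nR}\rceil$ with $0<R<I(X;Y)$, then*
$$\lim_{n\to\infty}-\frac1n\ln P_e^{(n)}=\sup_{\rho>0}\{-\rho R-\ln\phi(\rho)\}.\tag{8}$$

In the Möbius case, $L_n$ is the information density. The DT bound [8] is the right side of (7) with $(M-1)/2$ in place of $M/4$, so (7) is at least as strong. Formula (8) is the bound of [6] with $\max(\phi(\rho),\Psi)$ replaced by $\phi(\rho)$, and here it is an equality. It is the exponent of threshold decoding, which is in general below the random coding exponent.

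**Example 1** (Cauchy phase noise): Let $Y=X+N\bmod1$, where $N$ is Cauchy with scale $\sigma$, and put $r=e^{-2\pi\sigma}$. The uniform input achieves capacity, and the channel is Möbius of order one with $\alpha(y)=r\,e(y)$. By (3), the information density has the law of $-\ln P_r(t)$ with $t$ uniform. The expansion
$$\ln P_r(t)=\ln(1-r^2)+2\sum_{l\ge1}\frac{r^l}{l}\cos2\pi lt\tag{9}$$
gives the capacity and dispersion
$$C=-\ln(1-r^2),\qquad V=2\sum_{l\ge1}r^{2l}/l^2 .$$
Let $Q$ be the Gaussian tail function. By (7) and the central limit theorem, taking $\ln M=nC-\sqrt{nV}\,Q^{-1}(\epsilon)+O(1)$ gives $\limsup P_e^{(n)}\le\epsilon$. As in Section III-B, the shifts can be set to zero without changing the average error probability.

**Example 2** (Binary symmetric channel): Let the crossover probability be $p<1/2$. Assign a half circle to each input, and let $\alpha(y)$ have modulus $r$ and point to the middle of the half circle of $y$. By (9), Theorem 2 gives the rate
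$$\ln(1-r^2)+\frac4\pi(1-2p)\sum_{l\ge0}\frac{(-1)^lr^{2l+1}}{(2l+1)^2}.$$
With $r=2(1-2p)/\pi$, the ratio of this rate to the capacity tends to $8/\pi^2$ as $p\to1/2$. Here the analysis relies on the shifts, which keep $W_i$ uniform although the update is mismatched.

### A. Proof of Theorem 2

The proof rests on a pointwise bound: a Poisson kernel can be large only near its mode.

Differentiating (2) gives $P_{a_n}(\Theta)=e^{L_n}$. Put
$$t=2\pi|\hat\Theta-\Theta|_{\mathbb T},\qquad \Lambda_n=\ln\frac{1+|a_n|}{1-|a_n|}.$$
The definition of $P_a$ gives
$$e^{-L_n}=\cosh\Lambda_n-\sinh\Lambda_n\cos t=e^{\Lambda_n}\sin^2\tfrac t2+e^{-\Lambda_n}\cos^2\tfrac t2 .\tag{10}$$
If $L_n>0$, the first form shows that $t<\pi/2$. The second form is at least $\sin t$, which is then at least $2t/\pi$. Hence
$$|\hat\Theta-\Theta|_{\mathbb T}\le\tfrac14e^{-L_n}\qquad\text{whenever }L_n>0.\tag{11}$$

Next let $c_i=a_ie(-\Theta)$. By (4) and (6),
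$$c_i=\frac{c_{i-1}+\eta_i}{1+\bar c_{i-1}\eta_i},\qquad\eta_i=b_{c_{i-1}}(1)\,e(-W_i)\,\alpha(Y_i).$$
So $c_n$ is a function of $(W^n,Y^n)$, and $\hat\Theta-\Theta \bmod 1$ is independent of $\Theta$. Given the message, $\Theta$ is uniform on an interval of length $1/M$. Therefore every message has error probability
$$P_e^{(n)}=\mathbb E\min\{1,\ M|\hat\Theta-\Theta|_{\mathbb T}\}.\tag{12}$$
Now (7) follows from (11), since the minimum in (7) equals one when $L_n\le0$. The rate claim follows from the law of large numbers.

We turn to (8). By (7), $P_e^{(n)}\le M^\rho\phi(\rho)^n$ for $\rho\in[0,1]$. Since $b_a^{-1}=b_{-a}$, a change of variables gives $\int P_a^{1-\rho}=\int P_{-a}^{\rho}=\int P_a^\rho$. Hence $\phi(\rho)=\phi(1-\rho)$. As $\ln\phi$ is convex, the supremum in (8) can be restricted to $\rho\le1/2$. This proves that the exponent is at least the right side of (8).

For the reverse inequality, recall that $\Theta$ has density $P_{a_n}$ given $a_n$. By (10), $Z=e^{\Lambda_n}\tan(t/2)$ is then the absolute value of a standard Cauchy variable, independent of $\Lambda_n$, and
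$$e^{-\Lambda_n}\le e^{-L_n}\le e^{-\Lambda_n}(1+Z^2).$$
For $\rho<1/2$ we have $\mathbb E(1+Z^2)^\rho<\infty$. It follows that
$$\tfrac1n\ln\mathbb E\,e^{-\rho\Lambda_n}\to\ln\phi(\rho),\qquad0<\rho<\tfrac12.\tag{13}$$

The function $-(\ln\phi)'$ is continuous on $(0,1/2]$, tends to $I(X;Y)$ at $0$, and vanishes at $1/2$. For small $\epsilon>0$, choose $\rho\in(0,1/2)$ at which it equals $R-2\epsilon$. Under the law tilted by $e^{-\rho\Lambda_n}$, (13) and Chernoff's bound show that $\Lambda_n/n\to R-2\epsilon$ in probability. Undoing the tilt,
$$\mathbb P\{\Lambda_n\le n(R-\epsilon)\}\ge(1-o(1))\,e^{n\rho(R-3\epsilon)}\,\mathbb E\,e^{-\rho\Lambda_n}.$$
If this event occurs and $Z\ge1$, then $|\hat\Theta-\Theta|_{\mathbb T}\ge e^{-\Lambda_n}/4\ge1/M$ for large $n$. Since $\mathbb P\{Z\ge1\}=1/2$, (12) and (13) give
$$\limsup_{n\to\infty}-\tfrac1n\ln P_e^{(n)}\le-\rho R-\ln\phi(\rho)+\tfrac32\epsilon .$$
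Letting $\epsilon\to0$ proves (8). ∎

## V. Noncoherent Fading

The lines through the origin of $\mathbb R^2$ form a circle, on which real $2\times2$ matrices of positive determinant act by Möbius maps. The corresponding construction for lines in $\mathbb C^T$ fits the block-fading channel
$$\mathbf Y_i=\sqrt\gamma\,H_i\mathbf X_i+\mathbf N_i,\qquad\|\mathbf X_i\|=1 .$$
Here $T\ge2$ is the coherence time and $\gamma=T\,\mathrm{snr}$. The variables $H_i\sim\mathcal{CN}(0,1)$ and $\mathbf N_i\sim\mathcal{CN}(0,I_T)$ are all independent. Neither terminal knows $H_i$, and $\mathbf Y_i$ is fed back without noise after block $i$.

For an integer $K$, a message is a vector $\mathbf x=(1,\mathbf b)$. The real and imaginary parts of the entries of $\mathbf b\in\mathbb C^{T-1}$ lie in $\{0,1/K,\dots,(K-1)/K\}$, so $M=K^{2(T-1)}$. Starting from $G_0=I_T$, the scheme is
$$\mathbf X_i=\frac{G_{i-1}\mathbf x}{\|G_{i-1}\mathbf x\|},\qquad G_i=A(\mathbf Y_i)G_{i-1},\qquad A(\mathbf y)=I_T-\Big(1-\frac1{\sqrt{1+\gamma}}\Big)\frac{\mathbf y\mathbf y^*}{\|\mathbf y\|^2}.$$
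After $n$ blocks, the decoder declares the message $\mathbf x'$ that minimizes $\|G_n\mathbf x'\|$. The scheme is deterministic, because the isotropy of the noise plays the role of the shift.

**Theorem 3.** *Let $B,B_1,B_2,\dots$ be i.i.d. $\mathrm{Beta}(1,T-1)$, and let $c_T=(32\pi T^3)^{T-1}/(T-1)!$. For every message,*
$$P_e^{(n)}\le\mathbb E\min\Big\{1,\ c_TM\prod_{i=1}^n\frac{1+\gamma}{(1+\gamma B_i)^T}\Big\}.$$
*Hence the error probability decays exponentially at every rate per symbol below*
$$R_T=\mathbb E\ln(1+\gamma B)-\frac1T\ln(1+\gamma).$$
*Moreover, $TR_T=I(\mathbf X;\mathbf Y/\|\mathbf Y\|)$ for $\mathbf X$ uniform on the unit sphere, and*
$$R_T>\mathbb E\ln(1+\mathrm{snr}\,|H|^2)-\frac1T\ln(1+T\,\mathrm{snr}).\tag{14}$$

The first term in (14) is the capacity when the receiver knows the fading, so the loss vanishes as $T\to\infty$ at fixed snr. For fixed $T$ and large snr, $R_T=(1-1/T)\ln\mathrm{snr}+O(1)$. The noncoherent capacity has the same expansion [16], and feedback between independent blocks does not increase it. The scheme ignores $\|\mathbf Y_i\|$, and we do not claim that it achieves the capacity exactly.

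### A. Proof of Theorem 3

The counterpart of the Poisson kernel is $\Pi_G(\mathbf z)=|\det G|^2/\|G\mathbf z\|^{2T}$, defined for unit vectors $\mathbf z$. Put $L_n=\ln\Pi_{G_n}(\mathbf X_1)$. Then
$$L_n=\sum_{i=1}^n\ln\Pi_{A(\mathbf Y_i)}(\mathbf X_i).$$

Given the past, $\mathbf Y_i$ is Gaussian with covariance $\Sigma=I_T+\gamma\mathbf X_i\mathbf X_i^*$. So $|\mathbf X_i^*\mathbf Y_i|^2=(1+\gamma)E_1$ and $\|\mathbf Y_i\|^2=\gamma E_1+S$, where $S=E_1+\dots+E_T$ is a sum of independent unit exponentials. With $B_i=E_1/S$,
$$\|A(\mathbf Y_i)\mathbf X_i\|^2=1-\frac{\gamma}{1+\gamma}\,\frac{|\mathbf X_i^*\mathbf Y_i|^2}{\|\mathbf Y_i\|^2}=\frac1{1+\gamma B_i}.$$
Also $|\det A(\mathbf Y_i)|^2=1/(1+\gamma)$. The terms of $L_n$ are therefore the i.i.d. variables $T\ln(1+\gamma B_i)-\ln(1+\gamma)$.

The direction $\mathbf y$ of a $\mathcal{CN}(0,\Sigma)$ vector has density $(\det\Sigma)^{-1}(\mathbf y^*\Sigma^{-1}\mathbf y)^{-T}$ with respect to the uniform law. This equals $\Pi_{A(\mathbf y)}(\mathbf X_i)$, which identifies $TR_T$ as the stated mutual information. Further, $|H|^2$ has the law of $B_iS$, where $S$ is independent of $B_i$ and has mean $T$. Jensen's inequality in $S$ gives (14).

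It remains to bound the error probability. Write $G=G_n$, $\lambda=\|G\mathbf X_1\|$ and $\kappa=\sqrt{2T}$. Every message has norm at most $\kappa$. For another message $\mathbf x'=\mathbf x+(0,\boldsymbol\delta)$, let $\mathbf v$ be its component orthogonal to $\mathbf x$. Then
$$\|\mathbf v\|^2=\|\boldsymbol\delta\|^2-\frac{|\mathbf b^*\boldsymbol\delta|^2}{1+\|\mathbf b\|^2}\ge\frac{\|\boldsymbol\delta\|^2}{\kappa^2}.$$
If $\|G\mathbf x'\|\le\|G\mathbf x\|$, then $\|G\mathbf v\|\le\|G\mathbf x'\|+\|\mathbf x'\|\lambda\le2\kappa\lambda$. So an error requires, for some $\boldsymbol\delta\ne0$,
$$\|\boldsymbol\delta\|\,\frac{\|G\mathbf v\|}{\|\mathbf v\|}\le2\kappa^2\lambda.\tag{15}$$

Let $O$ be a unitary matrix that fixes $\mathbf x$. Replacing each $\mathbf N_i$ by $O\mathbf N_i$ replaces $G$ by $OGO^*$ and leaves $\lambda$ and $L_n$ unchanged. We may therefore evaluate the error probability for $OGO^*$, with $O$ Haar distributed among such matrices and independent of $G$. By (15), the conditional error probability given $G$ is at most
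$$\sum_{\boldsymbol\delta\in K^{-1}\mathbb Z^{2(T-1)}\setminus\{0\}}q(\|\boldsymbol\delta\|),\qquad q(s)=\mathbb P\{s\|G\boldsymbol\omega\|\le2\kappa^2\lambda\mid G\},$$
where $\boldsymbol\omega$ is uniform on the unit sphere of $\mathbf x^\perp$.

The function $q$ is nonincreasing. Every point $\mathbf z$ of the cube of side $1/K$ centered at $\boldsymbol\delta\neq0$ satisfies $\|\mathbf z\|\le(1+\sqrt{T/2})\|\boldsymbol\delta\|\le\kappa\|\boldsymbol\delta\|$. Using polar coordinates, the sum is thus at most
$$M\int q(\|\mathbf z\|/\kappa)\,d\mathbf z=M\,\mathrm{vol}\{\mathbf z\in\mathbf x^\perp:\|G\mathbf z\|\le2\kappa^3\lambda\}=\frac{c_TM\lambda^{2(T-1)}}{\Delta},$$
where $\Delta$ is the Gram determinant of $G$ restricted to $\mathbf x^\perp$.

Fischer's inequality gives $|\det G|^2\le\lambda^2\Delta$. So the conditional error probability is at most $\min\{1,c_TMe^{-L_n}\}$, which proves the bound. The terms of $L_n$ are bounded, and the exponential decay follows from Hoeffding's inequality. ∎

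## VI. Coding Complexity

We count exact arithmetic operations. In Section IV the decoder stores the single complex number $a_i$. Apart from evaluating $x$ and $\alpha$, each terminal performs a constant number of operations per channel use, or $O(n)$ in total.

In Section V the encoder obtains $\mathbf X_{i+1}$ by normalizing $A(\mathbf Y_i)\mathbf X_i$, at a cost of $O(T)$ per block. The decoder updates $G_i$ at a cost of $O(T^2)$ per block. At the end it solves one box-constrained integer least-squares problem, whose dimension $2(T-1)$ does not depend on $n$.

As in the Schalkwijk–Kailath scheme, the stored numbers must distinguish exponentially many messages, so their precision grows with $n$. Theorem 1 concerns exact descriptions of the posterior and places no restriction on decoders that approximate it.

## VII. Conclusion

With finite mutual information and a uniform message point, the posterior of the cyclic-shift scheme needs either at most two or at least $n$ locally Lipschitz parameters. The first case consists exactly of the Möbius channels. For those of order one, a pointwise inequality replaces the three-phase analysis of [6] and yields the DT bound at every block length for $M\ge4$.

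Two questions remain open. One is whether an analogous dichotomy singles out the fading scheme among unitarily invariant schemes on projective space. The other is how many parameters are needed to describe the posterior of a general channel to a given accuracy.

## Appendix A: Proof of Lemma 1

Let $\varphi$ be one of the functions $\cos2\pi l\theta$ or $\sin2\pi l\theta$ with $l\ge1$, and put
$$\Phi_\varphi(u)=\int_0^1\varphi(\theta)\,h_n(w_n)\,d\theta .$$
Since $\int\varphi=0$, this is well defined for $u\in\mathbb T^n$. Integration by parts shows that it is an affine function of one real Fourier coefficient of $\mu_u$.

If the $f_i$ are smooth, the chain rule gives
$$\frac{\partial\Phi_\varphi}{\partial u_k}=\int_0^1\varphi\,J_k\,d\theta.\tag{16}$$
We claim that (16) holds for weak derivatives in general. Approximate each $f_i$ in $L^1$ by smooth densities $f_i^\epsilon$. Then $h_i^\epsilon\to h_i$ uniformly, so $w_i^\epsilon\to w_i$ and $\Phi_\varphi^\epsilon\to\Phi_\varphi$ uniformly.

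For fixed $\theta$, both maps $u\mapsto\mathbf w=(w_1,\dots,w_n)$ and $u\mapsto\mathbf w^\epsilon$ preserve Lebesgue measure on $\mathbb T^n$. Writing $p(\mathbf w)=\prod_{i\ge k}f_i(w_i)$, we get
$$\|J_k^\epsilon-J_k\|_{L^1(d\theta\,du)}\le\|p^\epsilon-p\|_{L^1}+\|p(\mathbf w^\epsilon)-p(\mathbf w)\|_{L^1(d\theta\,du)} .$$
The first term tends to zero. So does the second, as one sees by approximating $p$ in $L^1$ by a continuous function. Hence $\Phi_\varphi\in W^{1,1}(\mathbb T^n)$ and (16) holds.

For a.e. regular $u$, the $J_k$ are integrable in $\theta$ and no nontrivial combination of $J_1,\dots,J_n$ is constant. So there are $\varphi_1,\dots,\varphi_n$ for which the matrix $\big(\int\varphi_lJ_k\,d\theta\big)_{l,k}$ is nonsingular. There are only countably many choices of $\varphi_1,\dots,\varphi_n$. It therefore suffices to fix one and to consider the set $\mathcal A$ on which the weak derivative of $\Phi=(\Phi_{\varphi_1},\dots,\Phi_{\varphi_n})$ is nonsingular.

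Outside a set of arbitrarily small measure, a $W^{1,1}$ map and its weak derivative agree with a $C^1$ map and its derivative [17, Sec. 6.6.3]. By the inverse function theorem, $\mathcal A$ is then covered, up to a null set, by countably many sets on each of which $\Phi$ agrees with a $C^1$ diffeomorphism. Thus $\mathcal A\cap\Phi^{-1}(\mathcal N)$ is null whenever $\mathcal N\subset\mathbb R^n$ is null.

If $\mu_u$ belongs to a given $d$-parameter family, then $\Phi(u)$ lies in a fixed locally Lipschitz image of a subset of $\mathbb R^d$. For $d<n$, that image is null. ∎

## Appendix B: Proof of Lemma 2

Give the measurable functions the topology of convergence in measure. Translation is continuous in this topology, and finite-dimensional subspaces are closed and carry their usual topology. Hence $\mathcal A(\mathcal E)=\{u:\tau_ug\in\mathcal E\}$ is closed.

Choose $\mathcal E$ of least dimension such that $\mathcal A(\mathcal E)$ has positive measure. For all small $s$, the set
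$$\mathcal A(\mathcal E)\cap(\mathcal A(\mathcal E)-s)=\mathcal A(\mathcal E\cap\tau_{-s}\mathcal E)$$
has positive measure. By minimality, $\tau_{-s}\mathcal E=\mathcal E$ for small $s$, and hence for all $s$.

The complex span of $\mathcal E$ is therefore a continuous finite-dimensional representation of $\mathbb T$. It has a basis of functions $v$ with $\tau_sv=e(ls)v$ for an integer $l$. Each such $v$ is a multiple of $e(l\,\cdot)$. Since $g\in\mathcal E$, it is a trigonometric polynomial. ∎

## Appendix C: Proof of Lemma 3

Regard $J_k,\dots,J_{n+1}$ as functions of $w_k$. They depend only on $u_{k+1},\dots,u_{n+1}$, where $u_{n+1}$ is a dummy variable. By backward induction on $k$ and Fubini's theorem, it suffices to prove the following claim, applied with $f=f_k$ and $(v_1,\dots,v_m)=(J_{k+1},\dots,J_{n+1})$.

*Claim.* Let $v_1,\dots,v_m$ be linearly independent Borel functions, and let $f$ be a density that is not tame. For a set of $u\in\mathbb T$ of positive measure, the functions
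$$f(w)\,v_1(h(w)+u),\quad v_1(h(w)+u),\quad\dots,\quad v_m(h(w)+u)$$
are linearly independent. If $f$ and $v_1$ are positive a.e., this holds for a.e. $u$.

A relation that holds for a.e. $w$ also holds a.e. under $f(w)\,dw$, and $h$ carries that measure to Lebesgue measure. So the last $m$ functions are independent for every $u$. Any dependence must therefore have the form
$$f(w)\,v_1(h(w)+u)=\sum_lc_l(u)\,v_l(h(w)+u)\quad\text{for a.e. }w,\tag{17}$$
and it implies
$$g(t-u)\,v_1(t)=\sum_lc_l(u)\,v_l(t)\quad\text{for a.e. }t.\tag{18}$$

Suppose first that $f$ and $v_1$ are positive a.e. Then (18) puts $\tau_{-u}g$ in the span of the functions $v_l/v_1$. Since $g$ is not a trigonometric polynomial, Lemma 2 shows that such $u$ form a null set.

In general, suppose that (17) holds for all $u$ in a set $\mathcal U$ of full measure. The coefficients in (18) are unique. They are continuous on $\mathcal U$, because the left side is continuous in measure. By Fubini's theorem, for a.e. $t$ with $v_1(t)\ne0$, the function $u\mapsto g(t-u)$ lies in the span of $c_1,\dots,c_m$. Lemma 2 shows that $g$ is a trigonometric polynomial. We use this version of $g$, which is strictly positive by (5).

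The difference of the two sides of (18) now has the form $\sum_jp_j(u)q_j(t)$, with finitely many terms. Choose finitely many $u\in\mathcal U$ whose vectors $(p_j(u))_j$ span all such vectors. Removing their exceptional values of $t$ leaves a set $\mathcal T$ of full measure such that (18) holds for *every* $(t,u)\in\mathcal T\times\mathcal U$.

For each $w$, almost every $u$ satisfies $h(w)+u\in\mathcal T$. Substituting $t=h(w)+u$ in (18) and comparing with (17),
$$\big(f(w)-g(h(w))\big)\,v_1(h(w)+u)=0\quad\text{for a.e. }(w,u).$$
Since $v_1$ is not a.e. zero, $f=g\circ h>0$ a.e. So $f$ is tame, a contradiction. ∎

## Appendix D: Proof of Lemma 4

For an integer $r\ge1$, let $\mathcal L_r=\mathrm{span}\{1,\cos2\pi rw,\sin2\pi rw\}$. For tame $f$, define the push-forward $h_*v=(fv)\circ h^{-1}$, so that $h_*1=g$. We first show that each of the following conditions makes a tame $f$ a Poisson kernel of order $r$:

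(a) $1/f\in\mathcal L_r$;

(b) $g\in\mathcal L_r$;

(c) every function in $h_*\mathcal L_r$ is a trigonometric polynomial.

For (a), a strictly positive member of $\mathcal L_r$ has the form $c\,|e(rw)-a|^2$ with $a\in\mathbb D$, and $\int f=1$ determines $c$.

For (b), apply (a) to the density $1/g$ of $h^{-1}$. Then $h^{-1}$ has the form (3), and so does its inverse $h$.

For (c), we use the standard degree argument for Lie algebras of Laurent polynomial vector fields. The space $\mathcal L_r$ is closed under the bracket $[p,q]=pq'-p'q$, and $h_*$ preserves the bracket by the chain rule. So the complex span $\mathcal S$ of $h_*\mathcal L_r$ is a three-dimensional space of trigonometric polynomials, closed under the bracket and under conjugation.

The highest frequencies of the nonzero members of $\mathcal S$ take exactly three values $\nu_1>\nu_2>\nu_3$. If $p$ and $q$ have different highest frequencies, the highest frequency of $[p,q]$ is their sum. Hence
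$$(\nu_1+\nu_2,\ \nu_1+\nu_3,\ \nu_2+\nu_3)=(\nu_1,\nu_2,\nu_3),$$
so the three values are $\nu,0,-\nu$ for some $\nu\ge1$.

By conjugation, no member of $\mathcal S$ has a frequency below $-\nu$. Thus $\mathcal S$ contains $e(-\nu\,\cdot)$, its conjugate, and their bracket, which is a nonzero constant. Taking real parts, $1=h_*v$ for some $v\in\mathcal L_r$. This means $1/f=v$, and (a) applies.

We now prove the lemma. Let $\mathcal V_k$ be the span of the functions $J_l/J_k$, $l\in[k:n+1]$, regarded as functions of $w_k$. It depends only on $u_{k+1},\dots,u_{n+1}$, with $u_{n+1}$ again a dummy variable. The space $\mathcal V_{n+1}$ consists of the constants, and
$$(h_k)_*\mathcal V_k=\mathrm{span}\{g_k\}+\tau_{u_{k+1}}\mathcal V_{k+1}.\tag{19}$$
So $\dim\mathcal V_k=\dim\mathcal V_{k+1}+1$ unless $\tau_{-u_{k+1}}g_k\in\mathcal V_{k+1}$. We show that this exception has measure zero for each $k$.

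Since $g_k$ is a trigonometric polynomial, the exception holds either for finitely many $u_{k+1}$ or for all of them. In the second case, $\mathcal V_{k+1}$ contains all translates of $g_k$. It then contains $\mathcal L_r$ for every positive frequency $r$ of $g_k$. There is at least one such frequency, because $f_k$ is nonconstant. This rules out the second case when $k=n$.

Let $k<n$. We can choose a positive frequency $r$ of $g_k$ such that $f_{k+1}$ is not a Poisson kernel of order $r$. Otherwise $g_k$ would have only one positive frequency, and by (b) both $f_k$ and $f_{k+1}$ would be Poisson kernels of that order.

By (c), there is a $v\in\mathcal L_r$ such that $s=(h_{k+1})_*v$ is not a trigonometric polynomial. If $\mathcal L_r\subset\mathcal V_{k+1}$, then (19) at index $k+1$ gives
$$\tau_{-u_{k+2}}s\in\mathcal E+\mathcal V_{k+2},$$
where $\mathcal E$ is the span of the translates of $g_{k+1}$. The space on the right is finite dimensional and does not depend on $u_{k+2}$. By Lemma 2, this inclusion holds only for a null set of $u_{k+2}$.

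Fubini's theorem now gives $\dim\mathcal V_1=n+1$ for a.e. $u$, so almost every $u$ is regular. ∎
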